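# A Short Proof That Synchronous Asymmetric Hopfield Networks Admit Maximal-Length Orbits

Claude

*Autonomous unpublished manuscript*

For every $N$, some Hopfield network of $N$ binary units has an orbit through all $2^N$ states. Here updates are synchronous, there are no biases, and asymmetric weights and self-connections are allowed. We give a short, self-contained proof of this known theorem. It adds one fast unit that makes the existing network run at half speed, which doubles the period. The only inequality to be met is that one constant be large enough. The construction also gives integer weights in closed form.

## 1 Introduction

A neural circuit that drives a long behavior has to keep track of its position within that behavior. Songbirds appear to do so with neurons that are each active at a single moment of a song motif (Hahnloser, Kozhevnikov, & Fee, 2002). Such a code distinguishes a number of moments that is linear in the number of neurons. A network of $N$ binary units (Hopfield, 1982) has $2^N$ states, so one may ask whether its own dynamics can step through all of them.

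With synchronous updates and asymmetric weights, it can. For networks of threshold elements, the result is attributed to Arimoto (1963), and Ueda (2001) obtained a unique cycle of any prescribed length up to $2^N$. Chvátal and Goldsmith (2012) gave an explicit construction for McCulloch-Pitts networks. Muscinelli, Gerstner, and Brea (2017) proved the theorem in the form considered here, for $\pm1$ units without biases. Related work treats full cycles in the larger class of unate Boolean networks (Zapata-Cortés & Aracena, 2025) and networks with many shorter, attracting cycles (Kumar, Khina, Mallmann-Trenn, & Natale, 2026).

The proofs of Chvátal and Goldsmith and of Muscinelli et al. are the closest to ours. Both enlarge the network by a *slow* unit, which stays constant while the old orbit is traversed and then switches for a sign-reversed second pass. This unit must overturn the update of every other unit at one moment of each pass and at no other moment. Its influence has to be neither too weak nor too strong, and most of the work in both proofs goes into this balance.

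Here we add a *fast* unit instead. Its effect on each input is either exactly zero or dominant, so there is nothing to balance.

## 2 Results

A network of $N$ units is given by real weights $w_{ij}$, with no condition on symmetry or on the diagonal. In the state $x\in\{-1,1\}^N$, unit $i$ receives the input $h_i(x)$, and all units are updated together:

$$
h_i(x)=\sum_{j=1}^N w_{ij}x_j,\qquad F_i(x)=\operatorname{sign}h_i(x),\qquad x(t+1)=F(x(t)). \tag{2.1}
$$

**Theorem.** *For every $N\ge1$, there are integer weights such that no input $h_i(x)$ is zero and $F$ permutes the $2^N$ states in a single cycle.*

This contains the theorem of Muscinelli et al. (2017). Every trajectory has period $2^N$, covers the state space, and satisfies their strict separability condition $x_i(t+1)\,h_i(x(t))>0$. The convention for $\operatorname{sign}(0)$ plays no role.

Section 2.1 explains the idea, and the appendix gives the whole proof. Sections 2.2 and 2.3 describe the resulting weights and orbit and are not needed for the theorem.

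**2.1 A Fast Unit Doubles the Period.** Suppose that $n$ units already run through all their states. We add a unit $s$ and ask the old network to wait when $s\ne x_n$ and to advance when $s=x_n$. If waiting and advancing alternate, each old state appears twice, once with each value of $s$.

Comparing $s$ with $x_n$ is an exclusive-or, which a threshold unit cannot compute. However, unit $i$ can be made to wait whenever $s$ differs from *its own* value. It suffices to add

$$
K(x_i-s) \tag{2.2}
$$

to its input, with $K$ large. This term freezes the unit if $x_i\ne s$ and vanishes otherwise.

The two comparisons differ only for units with $x_i\neq x_n$. Those units are frozen anyway, by the term of the same form that was added together with unit $n$. Each step of the construction thus supplies what the next step needs.

Listing units from left to right, the first three cycles are

$$
\begin{aligned}
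N=1:&\quad ({+}),\ ({-});\\
N=2:&\quad ({+}{-}),\ ({+}{+}),\ ({-}{+}),\ ({-}{-});\\
N=3:&\quad ({+}{-}{+}),\ ({+}{-}{-}),\ ({+}{+}{-}),\ ({+}{+}{+}),\ ({-}{+}{-}),\ ({-}{+}{+}),\ ({-}{-}{+}),\ ({-}{-}{-}).
\end{aligned}
$$

**2.2 Explicit Values of the Weights.** The step from $n$ to $n+1$ units (equation A.2) requires only that $2K$ exceed the magnitude of every old input. We may take $K=2^n$, because the inputs of the $n$-unit network then stay below $2^{n+1}$ in magnitude. This holds for $n=1$, and the step adds at most $2^{n+1}$. Algorithm 1 records the construction for this choice.

---

**Algorithm 1:** Construction of the Inputs as Linear Forms.

1: $h_1\leftarrow -x_1$

2: **for** $n=1,\dots,N-1$ **do**

3: $\quad h_{n+1}\leftarrow -h_n+2^n(x_n-x_{n+1})$

4: $\quad h_i\leftarrow h_i+2^n(x_i-x_{n+1})$ for all $i\le n$

5: **end for**

---

The resulting weights are

$$
w_{ij}=\begin{cases}
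-2^{j-1}, & j>i,\\
2^N-3\cdot2^{j-1}, & j=i,\\
-3\,(-1)^{i-j}\,2^{j-1}, & j<i.
\end{cases} \tag{2.3}
$$

Indeed, the formula gives $w_{11}=-1$ for $N=1$. One pass through the loop appends the negative of row $n$, with $2^n$ added to its $n$th entry. It then adds $2^n$ to the old diagonal entries and appends a column whose entries all equal $-2^n$. These operations turn equation 2.3 for $N=n$ into equation 2.3 for $N=n+1$. For $N=2,3,4$, the matrices are

$$
\begin{pmatrix}1&-2\\3&-2\end{pmatrix},\qquad
\begin{pmatrix}5&-2&-4\\3&2&-4\\-3&6&-4\end{pmatrix},\qquad
\begin{pmatrix}13&-2&-4&-8\\3&10&-4&-8\\-3&6&4&-8\\3&-6&12&-8\end{pmatrix}.
$$

**2.3 Comparison to the Reflected Sequence.** Muscinelli et al. (2017) realize one particular sequence. For one unit it is $(1,-1)$. Each further unit is held at $+1$ along the previous sequence, and the result is followed by its negative. Our network produces this sequence too, after a change of coordinates.

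Start from $x(1)=(1,-1,1,\dots)$. For $1\le t\le 2^N$, let $c_1,\dots,c_N$ be the binary digits of $t-1$, most significant first. By equation A.4, adding unit $n+1$ lists each old state twice, first with $x_{n+1}=-x_n$ and then with $x_{n+1}=x_n$. Induction gives

$$
x_i(t)=(-1)^{\,i-1+c_1+\dots+c_i}. \tag{2.4}
$$

Now reverse the order of the units and negate every second one:

$$
z_k(t)=(-1)^{N-k}x_{N+1-k}(t)=(-1)^{c_1+\dots+c_{N+1-k}}. \tag{2.5}
$$

In the first half of the period, $c_1=0$, so $z_N=1$ and the other units follow the same formula for $N-1$ units. Setting $c_1=1$ negates every unit. Hence $z$ is the reflected sequence. Since no input vanishes, it is an orbit for the weights $(-1)^{k+l}w_{N+1-k,\,N+1-l}$.

## 3 Discussion

The orbit obtained here is the known one. The simplification comes from building it in the opposite order, from the slowest unit to the fastest, and from letting the old self-connections grow along the way.

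**3.1 Other Proofs.** Muscinelli et al. (2017) keep the old weights fixed. They split separability into eight families of inequalities, halve their number by reflection symmetry, and derive upper and lower bounds on the new weights. To keep these bounds compatible, they carry a hypothesis on the smallest input along the orbit, whose own inductive step requires a second, tighter set of bounds.

Chvátal and Goldsmith (2012) realize the same orbit with units valued in $\{0,1\}$. They first show that an explicit map has period $2^N$. They then define three kinds of rows of weights, with a recursion involving the two preceding network sizes. Their verification uses two summation identities and four claims, the last of which needs a further induction and a case distinction.

The proof in the appendix is a single induction that yields the weights and the period together. It uses no reflection symmetry, no exceptional state, and no estimate of how close an input comes to zero. Its one auxiliary hypothesis is restored directly by the definition of the new network. We have not seen the proofs of Arimoto (1963) and Ueda (2001), so this comparison does not cover them.

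Several ingredients are standard. Overriding a threshold unit with a dominant weight is a common device in threshold logic (see, e.g., Muroga, 1971), and adding a fast unit is the analogue of appending a least significant digit to a binary counter. Equation 2.4 is equivalent to the numbering of states given by Chvátal and Goldsmith. Our contribution is the doubling step, equation A.2, together with the hypothesis in equation A.1.

**3.2 Precision of the Weights.** The weights in equation 2.3 are smaller than $2^N$ in magnitude, and all inputs are nonzero integers. The dynamics is therefore unchanged if every weight is perturbed by less than $1/N$. Relative to the largest weight, this guaranteed tolerance is exponentially small, so we do not claim to remove the fine-tuning noted by Muscinelli et al. Nor are our weights the smallest possible: those of Chvátal and Goldsmith grow more slowly.

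## Appendix: Proof of the Theorem

**Theorem.** *For every $N\ge1$, there are integer weights such that no input $h_i(x)$ in equation 2.1 is zero and $F$ permutes the $2^N$ states in a single cycle.*

**Proof.** We use induction on the number $n$ of units.

**A.1 Inductive Hypothesis and Base Case.** The hypothesis is that some network of $n$ units satisfies the theorem and also

$$
F_i(x)=x_i\quad\text{whenever } x_i\ne x_n. \tag{A.1}
$$

For $n=1$, the input $h_1(x)=-x_1$ exchanges the two states, and equation A.1 is vacuous.

**A.2 The Inductive Step Doubles the Period.** Choose an integer $K$ with $2K>|h_i(x)|$ for all units $i$ and states $x$. Add a unit $s=x_{n+1}$, and define the new inputs

$$
\begin{aligned}
h'_i(x,s)&=h_i(x)+K(x_i-s), \qquad i\le n,\\
h'_{n+1}(x,s)&=-h_n(x)+K(x_n-s).
\end{aligned} \tag{A.2}
$$

These are linear forms with integer coefficients. Each added term either vanishes or has magnitude $2K$ and decides the sign. Hence no new input is zero, and the new update is

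$$
F'_i(x,s)=\begin{cases}x_i,& s\ne x_i,\\ F_i(x),& s=x_i,\end{cases}
\qquad
F'_{n+1}(x,s)=\begin{cases}x_n,& s\ne x_n,\\ -F_n(x),& s=x_n.\end{cases} \tag{A.3}
$$

The first case on the left is equation A.1 for the new network.

In the formula for $F'_i$, we may compare $s$ with $x_n$ instead of $x_i$. If $x_i=x_n$, the two comparisons are the same. If $x_i\neq x_n$, the two outcomes $x_i$ and $F_i(x)$ are the same, by equation A.1. Writing $y=F(x)$, we conclude that $F'$ maps

$$
(x,-x_n)\ \longmapsto\ (x,x_n)\ \longmapsto\ (y,-y_n). \tag{A.4}
$$

As $x$ goes once around the cycle of $F$, the new network therefore visits each of the $2^{n+1}$ states $(x,\pm x_n)$ exactly once and returns to its starting state. $\blacksquare$
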